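# When is the bias of functional kernel regression of order h? A sharp small ball threshold and the Gaussian case

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard expansion of the functional kernel estimator contains a bias term proportional to the bandwidth $h$, and bootstrap confidence intervals use a second bandwidth to reproduce it. We ask which covariates allow such a term on a set of curves of positive probability. Let the regression operator be Lipschitz on a separable semi-metric space. We prove that, at almost every curve where the bias keeps order $h$ and a fixed sign, the small ball probability is at most
$$h^{(2-o(1))\log\log(1/h)/\log\log\log(1/h)}.$$
No regularity of the covariate law is assumed. The bound, with its constant, is attained by a random continuous function under the uniform norm. For an infinite-dimensional Gaussian covariate in a Hilbert space and a kernel with $K(1)>0$, some Lipschitz operator has such a bias with positive probability if and only if the covariance eigenvalues satisfy $\sum_{i\ge j}\lambda_i\asymp j\lambda_j$. As an application, for Lipschitz operators and under the usual α-mixing and bandwidth conditions, a wild bootstrap with a single bandwidth is valid in probability at almost every curve.

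**MSC 2020 subject classifications:** 62G08, 62G09, 62R10, 60G15.
**Keywords and phrases:** Functional data, nonparametric regression, bias, small ball probabilities, Gaussian measures, bootstrap.

## 1. Introduction

Kernel regression with a vector covariate has a bias of order $h^2$ when the regression function and the design density are smooth. A term of order $h$ appears at the boundary of the support, which has probability zero. When the method was carried over to covariates that are curves (see Ferraty and Vieu, 2006 [9]), densities were no longer available and a different expansion took their place. Ferraty, Mas and Vieu (2007) [7] wrote the bias at a curve $\chi$ as
$$\varphi_\chi'(0)\,\frac{M_{0\chi}}{M_{1\chi}}\,h+o(h).\tag{1.1}$$
Here $\varphi_\chi(s)$ is the mean increment of the regression operator at distance $s$ from $\chi$, and $M_{0\chi},M_{1\chi}$ are kernel constants. Limit theory for α-mixing samples is due to Masry (2005) [13] and, with these explicit constants, to Delsol (2009) [5].

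Much methodology has been built on (1.1), including recursive estimation (Amiri, Crambes and Thiam, 2014 [1]) and bias reduction (Birke and Greger, 2025 [2]). The coefficient of $h$ is hard to estimate. For this reason Ferraty, Van Keilegom and Vieu (2010) [8] adapted the two-bandwidth bootstrap of Härdle and Marron (1991) [10], and Raña, Aneiros, Vilar and Vieu (2016) [16] extended it to dependent curves. The last paper assumes that $\varphi'_x(0)\neq0$ for all $x$ near $\chi$, and it proposes fractal and Gaussian processes as covariates.

At a single curve a nonzero coefficient is easy to obtain: take the distance to that curve as regression operator. In forecasting, however, the curve of interest is itself a realization of the covariate. What matters is then whether the term of order $h$ can be present on a set of positive probability. To our knowledge this question has not been studied. Tosatto, Akrour and Peters (2020) [17] give upper bounds for the bias of Lipschitz functions in $\mathbb R^d$. Mas (2012) [12] obtains a bias smaller than $h$ at a fixed point of a Hilbert space under smoothness conditions. Neither result says which laws allow a bias of exact order $h$ at typical curves.

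This paper answers the question in two ways. First, we find the exact rate at which small ball probabilities must decay for such a bias to occur. It is only slightly faster than polynomial, and it excludes every process of fractal type. Second, we characterize the Gaussian laws on a Hilbert space for which the bias can occur. Brownian motion is among them.

Several ideas in the proofs come from elsewhere. Symmetrization of ball averages is used in the theory of mean value Laplacians, usually for measures whose neighbouring balls have comparable masses (see Minne and Tewodrose, 2022 [14]). Our lower bound is guided by the principle of Varopoulos (1985) [18] and Carne (1985) [3] that a reversible chain with positive speed needs exponential growth. Our examples are related to the failures of the density theorem in Preiss (1981) [15] and Cérou and Guyader (2006) [4]. Exponential tilting is a standard tool for small balls (see Lifshits, 1997 [11]), and Gaussian balls with random centres were studied by Dereich and Lifshits (2005) [6].

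Section 2 introduces the model, and Section 3 states the main results. Section 4 gives two examples, and Section 5 draws the consequences for confidence intervals under dependence. Section 6 lists open questions. The proofs are in Sections 7 and 8.

## 2. The model and the estimator

Consider the model
$$Y_i=m(\boldsymbol\chi_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid\boldsymbol\chi_i)=0,\qquad i=1,\dots,n.$$
The responses are real. The covariates are distributed as $\boldsymbol\chi$, which has law $\mu$ on a separable semi-metric space $(\mathcal H,d)$. Thus $d$ is symmetric and satisfies the triangle inequality. Both $\mu$ and $m$ are Borel. Writing $K_h(x,y)=K(d(x,y)/h)$, the kernel estimator and its smoothing bias are
$$\widehat m_h(\chi)=\frac{\sum_iK_h(\chi,\boldsymbol\chi_i)Y_i}{\sum_iK_h(\chi,\boldsymbol\chi_i)},\qquad 
\beta_h(\chi)=\frac{\int K_h(\chi,y)\,(m(y)-m(\chi))\,\mu(dy)}{\int K_h(\chi,y)\,\mu(dy)}.$$
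The quantity $\beta_h$ is not affected by the dependence in the sample.

Let $B(\chi,h)$ be the closed ball, and put
$$F_\chi(h)=\mu(B(\chi,h)),\qquad \tau_{0\chi}(s)=\lim_{h\downarrow0}\frac{F_\chi(hs)}{F_\chi(h)},\qquad
\varphi_\chi(s)=\mathbb E\big(m(\boldsymbol\chi)-m(\chi)\mid d(\boldsymbol\chi,\chi)=s\big).$$
The constants $M_{0\chi},M_{1\chi},M_{2\chi}$ are the values of $g(1)-\int_0^1g'\tau_{0\chi}$ for $g(s)=sK(s)$, $K(s)$ and $K^2(s)$, respectively.

Suppose that $F_\chi(0)=\varphi_\chi(0)=0$, that $\varphi'_\chi(0)$ and $\tau_{0\chi}$ exist, and that $K$ is nonincreasing and continuously differentiable on $[0,1)$ with $K(1)>0$. Then Lemmas 1 and 2 of [7] give
$$\lim_{h\downarrow0}\beta_h(\chi)/h=\varphi'_\chi(0)M_{0\chi}/M_{1\chi}.\tag{2.1}$$

## 3. Asymptotic theory

### 3.1. Assumptions

Throughout the paper we assume the following.

**(K)** The kernel $K$ vanishes on $(1,\infty)$. It is continuous and nonincreasing on $[0,1]$, positive on $[0,1)$ and Lipschitz on $[0,1/2]$. It is normalized by $K(0)=1$.

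This covers the uniform and quadratic kernels. We say that $m$ is *Lipschitz at* $\chi$ if $|m(y)-m(\chi)|\le L\,d(\chi,y)$ for some $L$ and all $y$ near $\chi$. In that case $\beta_h(\chi)=O(h)$.

**Definition.** A point $\chi$ in the support of $\mu$ is a *first-order point* if $m$ is Lipschitz at $\chi$ and
$$\liminf_{h\downarrow0}\beta_h(\chi)/h>0\qquad\text{or}\qquad\limsup_{h\downarrow0}\beta_h(\chi)/h<0 .$$

When $F_\chi$ is continuous, so is $h\mapsto\beta_h(\chi)$, and the display just says that $|\beta_h(\chi)|\asymp h$. When (2.1) holds, it says that $\varphi'_\chi(0)M_{0\chi}\ne0$. We do not require that $\varphi'_\chi(0)$ or $\tau_{0\chi}$ exist, and we assume no relation between balls with different centres.

### 3.2. Asymptotic results

For small $h$ let
$$\Lambda(h)=\log(1/h)\,\frac{\log\log(1/h)}{\log\log\log(1/h)} .$$

**Theorem 3.1.** *Under (K), every first-order point $\chi$ outside a $\mu$-null set satisfies*
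$$\liminf_{h\downarrow0}\frac{\log(1/F_\chi(h))}{\Lambda(h)}\ge2 .\tag{3.1}$$

For instance, suppose that $m$ is Lipschitz and that, for almost every $\chi$, we have $F_\chi(h)\ge h^{u}$ for some $u=u(\chi)$ along some sequence $h\to0$. Then the limit in (2.1) is zero at almost every curve where it exists. Where it does not exist, we conclude only that $\liminf\beta_h/h\le0\le\limsup\beta_h/h$.

Neither the function $\Lambda$ nor the constant 2 can be improved, even for a linear operator and with the expansion (1.1) in force.

**Theorem 3.2.** *There is a compactly supported law $\mu$ on $C[0,1]$, equipped with the uniform distance, with the following property. For $m(\chi)=\chi(0)$ and $\mu$-almost every $\chi$,*
$$\varphi_\chi'(0)=1,\qquad \tau_{0\chi}=0\ \text{ on }[0,1),\qquad \lim_{h\downarrow0}\frac{\log(1/F_\chi(h))}{\Lambda(h)}=2,$$
*and $\beta_h(\chi)/h\to1$ for every kernel satisfying (K).*

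This operator is 1-Lipschitz, so the bias is asymptotically as large as it can be, and it is positive at almost every curve.

Condition (3.1) is necessary but not sufficient. For Gaussian covariates there is an exact criterion.

**Theorem 3.3.** *Let $\mu$ be a Gaussian law on a separable Hilbert space, with infinitely many positive covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $d$ be the norm distance, and assume (K) with $K(1)>0$. The following are equivalent.*

1. *For some Lipschitz $m$, the first-order points do not form a $\mu$-null set.*
2. *For every $\eta>0$ there is a Lipschitz $m$ whose first-order points have probability at least $1-\eta$.*
3. *There are constants $0<c<C$ such that*
$$c\,j\lambda_j\le\sum_{i\ge j}\lambda_i\le C\,j\lambda_j\qquad(j\ge1).\tag{3.2}$$

Condition (3.2) holds when $\lambda_j\asymp j^{-u}$ with $u>1$. This includes Brownian motion, fractional Brownian motion and the Ornstein–Uhlenbeck process in $L^2[0,1]$. It fails for $\lambda_j=e^{-j}$, although $\log(1/F_\chi(h))$ is then at least of order $\log^2(1/h)$ (see [12] and use Anderson's inequality). It also fails for $\lambda_j=1/(j\log^2(j+1))$. So a Gaussian covariate can be either too smooth or too rough to carry a first-order bias.

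## 4. Examples

### 4.1. Hölder operators

Theorem 3.1 becomes false if Lipschitz continuity is replaced by Hölder continuity of any order $\nu<1$. In the Euclidean plane, let $\mu$ be the equal mixture of the uniform law on $[0,1]\times\{0\}$ and the law with density $(1-\nu)v^{-\nu}$ at $(u,v)\in(0,1)^2$. Let $m(u,v)=|v|^\nu$.

Take $\chi=(u,0)$ with $0<u<1$. The distance to $\chi$ has density $1+O(s^{1-\nu})$. For small $s$, this density multiplied by $\varphi_\chi(s)$ equals $\pi(1-\nu)s/2$. Hence $F_\chi(h)\sim h$ and $\varphi'_\chi(0)=\pi(1-\nu)/2$ on a set of probability $1/2$.

### 4.2. Linear operators on a Hilbert space

In a Hilbert space, Theorem 3.1 is sharp up to a factor of order $\log\log\log(1/h)$. Assume $K(1)>0$. Draw a length equal to $\infty$ with probability $1/2$ and to $k\ge1$ with probability $3/(\pi k)^2$. Then draw a word $w$ of that length with independent letters, the $j$th being uniform on $\{1,\dots,j^2\}$. Let $e_0$ and the vectors $e_v$, indexed by nonempty finite words, be orthonormal. With $q=4/5$ and $q^\infty=0$, map a word of length $k$ to
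$$z_w=(q^k/5)^{1/2}e_0+\sum_{j\le k}(q^{j-1}-q^j)^{1/2}e_{w_1\dots w_j}.$$
Let $\mu$ be the law of $z_w$, and let $m=\langle\cdot,e_0\rangle$.

Fix an infinite word $w$, so that $m(z_w)=0$. If $w'$ has length $k$ and its longest common prefix with $w$ has length $l$, then $\|z_w-z_{w'}\|^2=2q^l-\frac45q^k\ge\frac65q^l$. Given a small $h$, choose $i$ with $\frac65q^i\le h^2<\frac32q^i$. Every point of $B(z_w,h)$ has $l\ge i$.

The points of the ball with $l=i$ satisfy $m>h/\sqrt{12}$. They include the prefix of $w$ of length $i$, whose mass is $3(\pi i)^{-2}(i!)^{-2}$. The points with $l>i$ satisfy $m\ge0$ and have total mass at most $((i+1)!)^{-2}$. Therefore $z_w$ is a first-order point, and
$$\log(1/F_{z_w}(h))=O\big(\log(1/h)\log\log(1/h)\big).$$

## 5. Application to bootstrap confidence intervals

As in [16], let the pairs $(\boldsymbol\chi_i,Y_i)$ be identically distributed and α-mixing, with i.i.d. errors whose conditional variance is $\sigma^2_\varepsilon(\cdot)$. Assumptions (H1)–(H10) of that paper can be grouped as follows.

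- **(A1)** $m$ and $\sigma_\varepsilon^2$ are continuous near $\chi$, and $\sigma^2_\varepsilon(\chi)>0$. The conditions stated before (2.1) hold, and $\tau_{0\chi}\not\equiv1$.
- **(A2)** For some $p>2$, the moments $\mathbb E(|\varepsilon_i|^p\mid\boldsymbol\chi_i)$, $\mathbb E(|Y_i|^p\mid\boldsymbol\chi_i,\boldsymbol\chi_j)$ and $\mathbb E(|Y_iY_j|^p\mid\boldsymbol\chi_i,\boldsymbol\chi_j)$ are uniformly bounded.
- **(A3)** $h^2nF_\chi(h)=O(1)$, and $nF_\chi(h)^{1+\gamma}\to\infty$ for some $\gamma>0$.
- **(A4)** Let $\Theta(h)$ be the larger of $F_\chi(h)^2$ and $\sup_{i\ne j}P(\boldsymbol\chi_i,\boldsymbol\chi_j\in B(\chi,h))$. Then $\Theta(h)=O(F_\chi(h)^{1+v})$ for some $v>0$, and $\alpha(k)=O(k^{-a})$ with
$$a>\max\Big\{\frac{(1+v)p-2}{v(p-2)},\ \frac4\gamma,\ \frac p{p-2}+\frac{2(p-1)}{\gamma(p-2)}\Big\}.$$

Under these conditions, by Theorem 2.7 of Delsol (2009) [5] (see also Lemma 7.6 and (8.2) in [16]),
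$$\sqrt{nF_\chi(h)}\Big(\widehat m_h(\chi)-m(\chi)-\varphi'_\chi(0)\frac{M_{0\chi}}{M_{1\chi}}h\Big)\xrightarrow{d}N\Big(0,\ \sigma^2_\varepsilon(\chi)\frac{M_{2\chi}}{M_{1\chi}^2}\Big).\tag{5.1}$$
Condition (A3) allows $h$ to be as large as the standard deviation, which is why a pilot estimate of the bias seems necessary. But (A3) also forces a polynomial lower bound on $F_\chi$ along the bandwidth sequence, and Theorem 3.1 then applies.

Let $V_1,V_2,\dots$ be i.i.d. with mean 0 and variance 1, independent of the sample $\mathcal S$. With $K_i=K_h(\chi,\boldsymbol\chi_i)$, define
$$T^*=\frac{\sum_iK_i\,(Y_i-\widehat m_h(\chi))\,V_i}{\sum_iK_i}.$$

**Corollary 5.1.** *Let $m$ be Lipschitz at $\mu$-almost every point. For every $\chi$ outside a $\mu$-null set, (A1)–(A4) imply that $\varphi'_\chi(0)M_{0\chi}=0$ and that*
$$\sup_{y\in\mathbb R}\big|P(T^*\le y\mid\mathcal S)-P(\widehat m_h(\chi)-m(\chi)\le y)\big|\longrightarrow0\quad\text{in probability}.$$

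Theorem 3.1 also bears on assumptions (H12)–(H14) of [16]. They imply that, for all $x$ in some ball around $\chi$, formula (2.1) holds with a nonzero limit and $F_x(h)\ge F_\chi(h)/2$ for small $h$. That ball has positive probability. Hence, if $m$ is Lipschitz near $\chi$, those assumptions cannot hold together with (A3).

## 6. Concluding remarks

For Lipschitz operators, a bias of exact order $h$ and fixed sign at typical curves is an infinite-dimensional phenomenon. It first becomes possible when $\log(1/F_\chi(h))\sim2\Lambda(h)$. Among Gaussian laws on Hilbert spaces it is possible exactly under (3.2).

Three questions remain open. For Hilbert distances, we have not closed the gap between Theorem 3.1 and Section 4.2. In Theorem 3.3, we do not know whether $m$ can be chosen so that $\beta_h/h$ converges to a nonzero limit. Finally, the covariates of Theorems 3.2 and 3.3 are not covered by (A3), and we do not know whether a resampling scheme can reproduce their first-order bias.

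## 7. Some technical lemmas

The letters $c$ and $C$ denote positive constants that may change from line to line. The first lemma is the main step towards Theorem 3.1.

**Lemma 7.1.** *Let $E$ be a nonempty subset of the support of $\mu$, with closure $\overline E$, and let $c_0,r_0\in(0,1]$. Suppose that every $x\in E$ satisfies*
$$|m(y)-m(x)|\le d(x,y)\ \text{ for }y\in B(x,r_0),\qquad \beta_r(x)\ge c_0r\ \text{ for }0<r\le r_0.\tag{7.1}$$
*Then for each $\eta>0$ there are $\delta>0$ and $t_0\geq 0$ such that, for all large $N$,*
$$\int_{\overline E}\int_{t_0}^N\Big(\frac{F_x(e^{-t})}{U_t(x)}\Big)^{1/2}dt\,\mu(dx)\le N^\eta,\qquad\text{where }\ U_t(x)=e^{-N^2}+\int e^{-\delta e^td(x,y)}\mu(dy).$$

*Proof.* Choose an integer $J\geq1$ with $2^{-J}<\eta$, and put $R=4^J$. Choose $\delta$ and $t_0$ so that $e^{2\delta R}-1\le c_0/4$ and $2Re^{-t_0}\le r_0$. Let $\kappa=N^{-4}$ and $\zeta=e^{-N^2}$. Constants below do not depend on $N$ or $t$.

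For $t\in[t_0,N]$ write $h=e^{-t}$ and define
$$A=\{x:d(x,E)<\kappa h\},\qquad D=\{x:\kappa h\le d(x,E)\le2Rh\},$$
$$G(x)=\zeta+\int e^{-2\delta d(x,y)/h}\,(1+N1_D(y))\,\mu(dy).$$
These objects depend on $t$. A given point lies in $D$ only for $t$ in an interval of length $\log(2R/\kappa)$, so
$$\int_{t_0}^N\mu(D)\,dt\le C\log N.\tag{7.2}$$
For $h\le r\le Rh$ we have $B(x,r)\subset A\cup D$ whenever $x\in A$. We also have
$$G(x)\ge c\,\big[\zeta+F_x(2r)+N\mu(B(x,2r)\cap D)\big],\qquad 
\Big|\frac{G(x)}{G(y)}-1\Big|\le\frac{c_0}4\ \text{ if }d(x,y)\le r.\tag{7.3}$$
Put
$$P(r)=\int_A\frac{F_x(r)}{G(x)}\,\mu(dx),\qquad Q(r)=\int_A\frac{\mu(B(x,r)\cap D)}{G(x)}\,\mu(dx).$$

*Step 1: the bias bound extends from $E$ to $A$.* Let $V(s)=K((s-\kappa)_+)-K(s+\kappa)$, and set
$$f_r(x)=\int K_r(x,y)\,\mu(dy),\qquad v_r(x)=\int V(d(x,y)/r)\,\mu(dy).$$
Given $x\in A$, pick $x'\in E$ with $d(x,x')<\kappa h$. By (7.1),
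$$\int K_r(x',y)\,(m(y)-m(x')-c_0r)\,\mu(dy)\ge0 .$$
We have $|K_r(x,y)-K_r(x',y)|\le V(d(x,y)/r)$. Wherever either kernel is nonzero, $|m(y)-m(x')-c_0r|\le3r$. Also $|m(x)-m(x')|\le\kappa r\le c_0r/2$ for large $N$. Hence
$$\int K_r(x,y)\,(m(y)-m(x))\,\mu(dy)\ge\tfrac12c_0r f_r(x)-3r\,v_r(x).\tag{7.4}$$
Comparison with $m(x')$ also gives $|m(y)-m(x)|\le2r$ for $y\in B(x,r)$.

The error term $W(r)=\int_Av_r/G\,d\mu$ is small on average. Indeed, $V\le C\kappa$ on $[0,1/4]$ and $\int_{1/4}^\infty V\le2\kappa$. Therefore $\int_{t_0}^NV(ue^t)\,dt\le C\kappa N$ for every $u\ge0$. When $V(d(x,y)/r)\ne0$, (7.3) gives $G(x)\ge c[\zeta+F_x(d(x,y))]$. Moreover, $F_x(d(x,\boldsymbol\chi))$ is stochastically at least as large as a uniform variable on $[0,1]$. For fixed $\rho\in[1,R]$ it follows that
$$\int_{t_0}^NW(\rho h)\,dt\le C\kappa N\iint\frac{\mu(dy)\,\mu(dx)}{\zeta+F_x(d(x,y))}\le C\kappa N\log(1+1/\zeta)\le\frac CN.\tag{7.5}$$

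*Step 2: symmetrization.* Divide (7.4) by $G(x)$ and integrate over $A$. On the left, the pairs with $y\in D$ contribute at most $2rQ(r)$. By symmetry and (7.3), the pairs with $y\in A$ contribute
$$\frac12\iint_{A\times A}K_r(x,y)\,(m(y)-m(x))\Big(\frac1{G(x)}-\frac1{G(y)}\Big)\mu(dy)\,\mu(dx)\le\frac{c_0r}4\int_A\frac{f_r}G\,d\mu .$$
Since $f_r(x)\ge K(1/2)F_x(r/2)$, we obtain
$$P(r/2)\le C\,[Q(r)+W(r)].\tag{7.6}$$

*Step 3: a bound for $Q$.* Let $a(y)=\mu(B(y,r)\cap A)$ and $g(y)=\mu(B(y,2r)\cap D)$. By separability, $g>0$ almost everywhere on $D$. By (7.3), Fubini's theorem and the Cauchy–Schwarz inequality,
$$Q(r)^2\le C\Big(\int_D\frac aG\,d\mu\Big)^2\le C\int_D\frac gG\,d\mu\ \int_D\frac{a^2}{gG}\,d\mu .$$
The first integral on the right is at most $C\mu(D)/N$, by (7.3). The second equals
$$\int_A\int_{D\cap B(x,r)}\frac{a(y)}{g(y)G(y)}\,\mu(dy)\,\mu(dx).$$
For $y\in B(x,r)$ we have $a(y)\le F_x(2r)$, $g(y)\ge\mu(D\cap B(x,r))$ and $G(y)\ge cG(x)$. So this integral is at most $CP(2r)$, and
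$$Q(r)^2\le C\,N^{-1}\mu(D)\,P(2r).\tag{7.7}$$

*Step 4: iteration.* Let $p_j=\int_{t_0}^NP(4^jh)\,dt$ for $0\le j\le J$. For $j<J$, apply (7.6) and (7.7) with $r=2\cdot4^jh$ and integrate in $t$. With (7.2), (7.5) and the Cauchy–Schwarz inequality, this gives
$$p_j\le C\,(p_{j+1}\log N/N)^{1/2}+C/N .$$
Thus $q_j=1+Np_j/\log N$ satisfies $q_j\le Cq_{j+1}^{1/2}$. By (7.3) we have $p_J\le CN$, so $q_J\le CN^2$. It follows that
$$p_0\le C\,N^{2^{1-J}-1}\log N.\tag{7.8}$$

It remains to replace $G$ by $U_t$. The triangle inequality gives $U_t(x)\ge e^{-\delta d(x,y)/h}U_t(y)$. Hence, for every $y$,
$$\int\frac{e^{-2\delta d(x,y)/h}}{U_t(x)}\,\mu(dx)\le1 .$$
Therefore $\int G/U_t\,d\mu\le2+N\mu(D)$, and the integral of this bound over $t$ is at most $CN\log N$. Since $\overline E\subset A$, the Cauchy–Schwarz inequality and (7.8) bound the integral in the statement by
$$(p_0\cdot CN\log N)^{1/2}\le CN^{2^{-J}}\log N,$$
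which is at most $N^\eta$ for large $N$. ∎

For the next lemma, consider the rooted $b$-ary tree of depth $n$, with graph distance $\operatorname{dist}$. A vertex $v$ of depth $\ell$ has height $\operatorname{ht}(v)=n-\ell$. For $a\ge2$, let $\nu$ be the law that chooses the height $i\in\{0,\dots,n\}$ with probability $a^{-i}/Z$ and then chooses a uniform vertex of that height. The normalizing constant satisfies $1\le Z\le2$.

**Lemma 7.2.** *Let $v$ have depth $\ell$, let $S\ge0$, and put*
$$p(t)=\nu\{w:\ \operatorname{dist}(v,w)\le S,\ \operatorname{ht}(w)-\operatorname{ht}(v)=t\}.$$
*Then $p(t+2)\ge(b/a^2)\,p(t)$ for every integer $t\le\min\{S,2\ell-S\}-2$.*

*Proof.* We have $p(t)>0$ exactly when $|t|\le S$ and $\ell-n\le t\le\ell$. A path from $v$ that goes up $u$ steps and ends with height increment $t$ has length $2u-t$. So the vertices counted are the descendants, at the required height, of the ancestor lying $u(t)=\min\{\ell,\lfloor(S+t)/2\rfloor\}$ steps above $v$. This gives
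$$p(t)=Z^{-1}a^{-(n-\ell+t)}\,b^{\,u(t)-\ell}.$$
If $p(t)>0$ and $t$ is in the stated range, then $p(t+2)>0$ and $u(t+2)=u(t)+1$. ∎

In the setting of Theorem 3.3, put $w_j=t\lambda_j/(1+t\lambda_j)$ for $t>0$, and let
$$D(t)=\sum_jw_j,\qquad I(t)=\sum_jw_j^2(1-w_j),\qquad N(t)=\#\{j:t\lambda_j\ge1\}.$$
Note that $\lambda_j(1-w_j)=w_j/t$. As $t\to\infty$, we have $D(t)\to\infty$ and $D(t)/t\to0$.

**Lemma 7.3.** *(a) If (3.2) holds, then for large $t$ and $J=N(t)$ we have $D(t)\le CJ$, and $c\le t\lambda_j<1$ for $J<j\le2J$.*

*(b) If $\liminf_{t\to\infty}I(t)/D(t)>0$, then (3.2) holds.*

*Proof.* Write $L_j=\sum_{i\ge j}\lambda_i$.

(a) We have $L_{j+1}/L_j\ge1-C/j$. Hence $L_{2j}\ge cL_j$, and so $\lambda_{2j}\ge c\lambda_j$. Since $t\lambda_J\ge1>t\lambda_{J+1}$, the second claim follows. For the first, $D(t)\le J+tL_{J+1}\le CJ$.

(b) For $A>1$, the indices with $t\lambda_j\notin[1/A,A)$ contribute at most $D(t)/A$ to $I(t)$. Fixing $A$ large, we get for all large $t$
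$$D(t)\le C\,[N(At)-N(t/A)].\tag{7.9}$$
Since $N(t/A)\le2D(t)$, this gives $N(At)\ge(1+c)N(t/A)$. By iteration, $N(A't)\ge2N(t)$ for some $A'$ and all large $t$. Taking $t=1/\lambda_j$ yields $\lambda_{2j}\ge\lambda_j/A'$, and hence $L_j\ge j\lambda_j/A'$.

For the upper bound take $t=1/(2A\lambda_j)$. Then $N(At)<j$ and $D(t)\ge tL_j/2$, so (7.9) gives $L_j\le Cj\lambda_j$. Both bounds hold for large $j$, and hence for all $j$ after changing the constants. ∎

## 8. Proofs of the main results

### 8.1. Proof of Theorem 3.1

The first-order points are covered by countably many sets $E$, each of which satisfies (7.1) after $m$ is multiplied by a nonzero constant. Fix such a set and $\eta\in(0,1/4)$. By Lemma 7.1, Markov's inequality and the Borel–Cantelli lemma, almost every $x\in\overline E$ satisfies
$$\int_{t_0}^N\big(F_x(e^{-t})/U_t(x)\big)^{1/2}dt\le N^{2\eta}\tag{8.1}$$
whenever $N$ is a sufficiently large power of two.

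Fix such an $x$ and put $\ell(t)=-\log F_x(e^{-t})$. This function is nonnegative and nondecreasing on $\mathbb R$. For large $T$, let $N$ be the power of two in $[T,2T)$, and set
$$\sigma=\frac{(2-7\eta)\log N}{(1+\eta)\log\log N}.$$
We claim that
$$\ell(T)\ge\sigma\,(T-t_0-N^{1-\eta}).\tag{8.2}$$
This is clear if $\ell(T)\ge N^2$. We may therefore assume that $e^{-N^2}\le F_x(e^{-t})$ for all $t\le T$.

Call $t\in[t_0,T]$ *good* if $U_t(x)\ge N^{2-6\eta}F_x(e^{-t})$. By (8.1), the other values of $t$ have Lebesgue measure at most $N^{1-\eta}$. With $h=e^{-t}$,
$$U_t(x)\le F_x(h)+\sum_{i\ge1}e^{-\delta(i-1)}F_x(ih).$$
So for a good $t$ and large $N$ there is an integer $i\ge2$ with
$$F_x(ih)\ge N^{2-7\eta}e^{\delta i/2}F_x(h),$$
since otherwise $U_t(x)/F_x(h)\le1+CN^{2-7\eta}$. Put $u(t)=\log i$. Then
$$\ell(t)-\ell(t-u(t))\ge(2-7\eta)\log N+\delta i/2\ge\sigma\,u(t).\tag{8.3}$$
For the last inequality, the first summand suffices when $i\le(\log N)^{1+\eta}$. Otherwise the second suffices, provided $N$ is large.

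Let $\Gamma$ be a compact set of good values. Put $t_1=\max\Gamma$, and let $t_{k+1}$ be the largest element of $\Gamma$ not exceeding $t_k-u(t_k)$. The procedure stops because $u\ge\log2$. The intervals $(t_k-u(t_k),t_k]$ are disjoint and cover $\Gamma$. Summing (8.3) shows that $\ell(T)$ is at least $\sigma$ times the measure of $\Gamma$. Inner regularity of Lebesgue measure gives (8.2).

Since $\Lambda(e^{-T})=T\log T/\log\log T$, the lower limit in (3.1) is at least $(2-7\eta)/(1+\eta)$. Letting $\eta\to0$ along a sequence completes the proof. ∎

### 8.2. Proof of Theorem 3.2

*Step 1: a product of trees.* For $k\ge k_0$, with $k_0$ large, put
$$\theta_k=\log\log k,\quad a_k=\lceil\theta_k\rceil,\quad \gamma_k=\lceil\log\theta_k\rceil,\quad b_k=a_k^2\gamma_k,\quad n_k=\Big\lceil\Big(1+\frac4{\theta_k}\Big)\frac{\log k}{\log a_k}\Big\rceil,$$
$$\rho_{k_0-1}=1,\qquad\rho_k=\rho_{k-1}\,\theta_k^4/\log k,\qquad r_k=\rho_k/\theta_k .$$
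These parameters satisfy
$$\frac{\log k}{\theta_k}\le n_k\le\log k,\quad n_k\log b_k\sim2\log k,\quad \log\frac1{\rho_k}\sim k\log\log k,\quad\sum_{j\ge k+2}\rho_j\log j=o(\rho_k).\tag{8.4}$$

Let $(\mathcal T_k,\nu_k)$ be the tree of Lemma 7.2 with parameters $a_k,b_k,n_k$. Give it the metric
$$d_k(v,w)=\max\{\rho_k,\ r_k\operatorname{dist}(v,w)/\theta_k\}\qquad(v\ne w).$$
On $\mathcal X=\prod_k\mathcal T_k$, with the product law $\mu^0$, define
$$m(x)=\sum_kr_k\operatorname{ht}(x_k),\qquad d^0(x,y)=\max\Big\{|m(x)-m(y)|,\ \sup_kd_k(x_k,y_k)\Big\}.$$
The diameter of $\mathcal T_k$ and the $k$th term of $m$ are both at most $\rho_k\log k$. So $d^0$ induces the product topology, and $\mathcal X$ is compact. Clearly $m$ is 1-Lipschitz.

Let $F^0_x$ be the small ball function of this space. For small $s$, define $k$ by $\rho_k\le s<\rho_{k-1}$. By (8.4), $\Lambda(s)\sim k\log k$, and the ball $B(x,s)$ contains every $y$ that agrees with $x$ in all coordinates $j\le k+1$. Each vertex of $\mathcal T_j$ has mass at least $b_j^{-n_j}/2$. Hence
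$$\log(1/F_x^0(s))\le\sum_{j\le k+1}(n_j\log b_j+\log2)=(2+o(1))\Lambda(s).\tag{8.5}$$

*Step 2: most of a ball lies where $m$ is nearly maximal.* Let $\ell_j$ be the depth of $x_j$. Then
$$\mu^0(\ell_j<2n_j/\theta_j)\le a_j^{-(1-2/\theta_j)n_j}\le j^{-1-1/\theta_j},$$
which is summable. So almost every $x$ satisfies $\ell_j\ge2n_j/\theta_j$ for all large $j$. Fix such an $x$.

Draw $y$ from $\mu^0$ conditioned on $\sup_jd_j(x_j,y_j)\le s$, and call this law $P_s$. Under $P_s$ the increments $T_j=\operatorname{ht}(y_j)-\operatorname{ht}(x_j)$ are independent, and $T_j=0$ for $j<k$. Put $T=m(y)-m(x)=\sum_jr_jT_j$. Conditioning $P_s$ further on $|T|\le s$ gives $\mu^0(\cdot\mid B(x,s))$.

For $j\in\{k,k+1\}$, the constraint on $y_j$ is $\operatorname{dist}(x_j,y_j)\le S_j$, where $S_j=\theta_js/r_j$. Let $L_j=\min\{S_j,2\ell_j-S_j\}$. We claim that, for large $k$,
$$T_k>L_k-2\ \text{ and }\ T_{k+1}>L_{k+1}-2\quad\Longrightarrow\quad T>s.\tag{8.6}$$

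First, $S_k<\log k/\theta_k^2\le\ell_k$, so $L_k=S_k$. Next take $j=k+1$. If $S_j\le2n_j$, then $2\ell_j\ge2S_j/\theta_j$, and so $L_j\ge-(1-2/\theta_j)S_j$. If $S_j>2n_j$, then $T_j\ge-n_j\ge-S_j/2$. In both cases the premise of (8.6) gives $T_j\ge-(1-2/\theta_j)S_j-2$. By (8.4), the coordinates beyond $k+1$ contribute $o(s)$ to $T$. Also $r_{k+1}\le r_k\le s/\theta_k$. Therefore
$$T\ge\theta_ks-(\theta_{k+1}-2)s-o(s)=(2-o(1))s,$$
which proves (8.6).

For $j\in\{k,k+1\}$, condition on the other increments and compare each value of $T_j$ with the value larger by 2. Lemma 7.2 yields
$$P_s(-s\le T\le s-2r_k,\ T_j\le L_j-2)\le\gamma_k^{-1}P_s(|T|\le s).$$
Together with (8.6), this shows that
$$\mu^0\big(m(y)-m(x)\le s-2r_k\ \big|\ B(x,s)\big)\le2/\gamma_k\longrightarrow0 .$$
Now $r_k=o(s)$ and $|m(y)-m(x)|\le d^0(x,y)$. It follows that, as $s\to0$,
$$\frac1{F^0_x(s)}\int_{B(x,s)}(m-m(x))\,d\mu^0\sim s,\qquad \frac{F_x^0(us)}{F_x^0(s)}\to0\quad(0\le u<1).\tag{8.7}$$

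*Step 3: from balls to spheres.* Take the product of $\mathcal X$ with a circle of length one carrying the uniform law. Let $d$ be the sum of $d^0$ and the arc distance, and let $m$ ignore the circle.

The arc distance to a given point is uniform on $[0,1/2]$. So at a point $\chi$ with first coordinate $x$, the distance $d(\boldsymbol\chi,\chi)$ has density $2F_x^0(s)$ for $s<1/2$. Given that this distance equals $s$, the first coordinate of $\boldsymbol\chi$ has law $\mu^0(\cdot\mid B(x,s))$. Thus $\varphi_\chi(s)$ is the average in (8.7), and $\varphi_\chi'(0)=1$.

We also have $F_\chi(uh)=2u\int_0^hF^0_x(us)\,ds=o(F_\chi(h))$ for $u<1$. So $\tau_{0\chi}=0$ on $[0,1)$. Since $K$ is positive on $[0,1)$, the kernel-weighted law of $d(\boldsymbol\chi,\chi)/h$ concentrates at 1, and therefore $\beta_h(\chi)\sim h$.

Finally, $F_\chi(h)\ge hF_x^0(h/2)$. By (8.5), the upper limit of $\log(1/F_\chi(h))/\Lambda(h)$ is at most 2. Theorem 3.1 supplies the lower limit.

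*Step 4: realization by curves.* By the Banach–Mazur theorem, the compact metric space of Step 3 embeds isometrically in $C[1/2,1]$. Extend the image of each point $\chi$ affinely to $[0,1/2]$, with value $m(\chi)$ at 0. Because $m$ is 1-Lipschitz, the resulting map into $C[0,1]$ is still an isometry. It turns $m$ into evaluation at 0. ∎

### 8.3. Proof of Theorem 3.3

We may assume that $\mu$ is centred and has full support, and we use coordinates in its eigenbasis. Let $\mu_{x,t}$ be the law whose $\mu$-density is proportional to $e^{-t\|y-x\|^2/2}$. It is the law of the vector $Y$ with coordinates
$$Y_j=w_jx_j+(w_j/t)^{1/2}\xi_j,\tag{8.8}$$
where the $\xi_j$ are independent standard normal variables. The implication 2 ⇒ 1 is trivial.

*Proof of 3 ⇒ 2.* By the law of the iterated logarithm, for large $A$ the closed set
$$E=\Big\{x:\ \Big|\sum_{j\le n}x_j^2/\lambda_j-n\Big|\le An^{2/3}\ \text{ for all }n\Big\}$$
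has probability at least $1-\eta$. Let $m=d(\cdot,E)$. We show that every $x\in E$ is a first-order point.

Let $J=N(t)$ and $e(t)=\mathbb E\|Y-x\|$. The $w_j$ are nonincreasing, so summation by parts and Lemma 7.3(a) give
$$e(t)^2\le t^{-1}\sum_jw_j\,(1+x_j^2/\lambda_j)\le CD(t)/t\le CJ/t .$$
The function $e$ is continuous and tends to zero. For small $h$ we can therefore choose $t$ with $h=e(t)+2t^{-1/2}$. Then $t\to\infty$ as $h\to0$, and $h\le C(J/t)^{1/2}$.

By the Gaussian Poincaré inequality, $\operatorname{Var}\|Y-x\|\le1/t$. So $\|Y-x\|$ lies in $[h-4t^{-1/2},h]$ with probability at least $3/4$. Undoing the tilt, we find that every Borel set $S$ satisfies
$$\mu(S\mid B(x,h))\le\tfrac43\,e^{4h\sqrt t}\,P(Y\in S)\le Ce^{C\sqrt J}P(Y\in S).\tag{8.9}$$

Let $q(y)=(\sum_{J<j\le2J}y_j^2/\lambda_j)^{1/2}$. Uniformly on $E$ we have $q^2=J+O(J^{2/3})$. Summation by parts also gives
$$\mathbb E\,q(Y)^2=\sum_{J<j\le2J}\big(w_j^2x_j^2/\lambda_j+1-w_j\big)=\sum_{J<j\le2J}\big(1-w_j(1-w_j)\big)+O(J^{2/3}).$$
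By Lemma 7.3(a), $\mathbb E\,q(Y)\le(1-3c_1)\sqrt J$ for some $c_1>0$ and all large $t$. The variable $q(Y)$ is a 1-Lipschitz function of the $\xi_j$. Gaussian concentration therefore gives
$$P\big(q(Y)>(1-2c_1)\sqrt J\big)\le e^{-c_1^2J/2}.$$

By (8.9), the event $q(y)\le(1-2c_1)\sqrt J$ has conditional probability tending to one on $B(x,h)$. On this event, for large $J$,
$$m(y)\ge\lambda_{2J}^{1/2}\Big(\inf_Eq-q(y)\Big)\ge c_1(J\lambda_{2J})^{1/2}\ge ch .$$
Since $m\ge0=m(x)$ and $K\ge K(1)>0$ on $[0,1]$, we conclude that $\liminf\beta_h(x)/h>0$.

*Proof of 1 ⇒ 3.* We first reduce to the uniform kernel. The distance to $x$ in the first $p$ coordinates has a distribution function equivalent to $cr^p$ as $r\to0$. Conditioning on the other coordinates gives $\limsup_{h\to0}F_x(uh)/F_x(h)\le u^p$ for $u<1$. As $p$ is arbitrary, $\tau_{0x}=0$ on $[0,1)$. Since $K$ is continuous on $[0,1]$ and $K(1)>0$, replacing $K$ by the uniform kernel changes $\beta_h(x)$ by $o(h)$.

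After multiplying $m$ by a nonzero constant, we may suppose that it is 1-Lipschitz and that the following holds. There are $c_0,r_0\in(0,1]$ and a Borel set $E$ with $\mu(E)>0$ such that, for $x\in E$, we have $F_x(r_0/2)\ge c$ and
$$\int_{B(x,r)}\big(m(y)-m(x)-c_0\|y-x\|\big)\,\mu(dy)\ge0\qquad(0<r<r_0).$$
For $r\ge r_0$ the integral is at least $-2r$. Integrate these bounds against $tre^{-tr^2/2}\,dr$. Then divide by the normalizing constant of $\mu_{x,t}$, which is at least $ce^{-tr_0^2/8}$. Uniformly in $x\in E$, we obtain
$$\mathbb E\,m(Y)-m(x)\ge c_0\,\mathbb E\|Y-x\|-Ce^{-ct}\ge c\,(D(t)/t)^{1/2}\tag{8.10}$$
for large $t$. In the last step, symmetry gives $\mathbb E\|Y-x\|\ge\mathbb E\|Y-\mathbb EY\|$. Comparing second and fourth moments bounds the latter below by $(D(t)/(3t))^{1/2}$.

Now take $x=X$ in (8.8), where $X$ has law $\mu$ and is independent of the $\xi_j$. Define
$$Y'_j=w_j^{1/2}X_j+(w_j/t)^{1/2}\xi_j .$$
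Each $Y_j'$ has variance $\lambda_j$, so the Gaussian pair $(X,Y')$ is exchangeable. Moreover,
$$\mathbb E\|Y-Y'\|^2=\sum_j\lambda_jw_j(1-w_j^{1/2})^2\le\frac{I(t)}t,\qquad
\mathbb E\|Y'-X\|^2=2\sum_j\lambda_j(1-w_j^{1/2})\le\frac{2D(t)}t .$$
In particular $Y'\to X$ in $L^2$, and both have law $\mu$. Approximating $1_E$ in $L^1(\mu)$ by Lipschitz functions shows that $P(X\in E,\ Y'\notin E)\to0$. By exchangeability and the Cauchy–Schwarz inequality,
$$\mathbb E\big[1_E(X)(m(Y')-m(X))\big]=\mathbb E\big[1_E(X)1_{E^c}(Y')(m(Y')-m(X))\big]=o\big((D(t)/t)^{1/2}\big).$$
Integrating (8.10) over $E$ now gives
$$c\,\mu(E)\,D(t)^{1/2}\le I(t)^{1/2}+o\big(D(t)^{1/2}\big).$$
Lemma 7.3(b) yields (3.2). ∎

### 8.4. Proof of Corollary 5.1

Write $F=F_\chi(h)$. By (A3), $h\to0$ and $h^2=O(F^\gamma)$ along the bandwidth sequence, so (3.1) fails at $\chi$. By Theorem 3.1, outside a null set that does not depend on the bandwidths, $\chi$ is not a first-order point. Then (2.1) gives $\varphi'_\chi(0)M_{0\chi}=0$, and the bias term in (5.1) disappears.

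Let $Z_i$ be uniformly bounded functions of $(\boldsymbol\chi_i,Y_i)$ that vanish unless $\boldsymbol\chi_i\in B(\chi,h)$. For $i\ne j$,
$$|\operatorname{Cov}(Z_i,Z_j)|\le C\min\{\Theta(h),\,|i-j|^{-a}\}.$$
Condition (A4) implies $a>(1+v)/v$. Hence
$$\operatorname{Var}\sum_iZ_i\le Cn\big(F+\Theta(h)^{1-1/a}\big)=O(nF).$$
Apply this to $K_i$ and to $K_i^2\min\{\varepsilon_i^2,L\}$. By (A2), the truncation changes the mean of $K_i^2\varepsilon_i^2$ by at most $CFL^{1-p/2}$. Letting $n$ and then $L$ tend to infinity, we obtain, in probability,
$$\frac1{nF}\sum_iK_i\to M_{1\chi},\qquad\frac1{nF}\sum_iK_i^2\varepsilon_i^2\to M_{2\chi}\sigma_\varepsilon^2(\chi).$$
Also $\mathbb E\sum_i|K_i\varepsilon_i|^p=O(nF)$, so $\max_i|K_i\varepsilon_i|=o_P((nF)^{1/2})$.

Uniformly over the indices with $K_i\ne0$, we have $Y_i-\widehat m_h(\chi)=\varepsilon_i+o_P(1)$. The last two conclusions therefore hold with these residuals in place of the errors. By Lindeberg's theorem, the conditional law of $(nF)^{1/2}T^*$ converges in probability to the normal law in (5.1). Pólya's theorem completes the proof. ∎
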